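# How Much Cooperation Can Selfish Agents Sustain on a Large Network with Noisy Monitoring?

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated interaction can make selfish agents cooperate, but noisy monitoring makes this harder as the population grows. Suppose that $N$ agents have discount factor $\gamma$ and that each is audited with probability $\eta$ per period. The known results rule out cooperation when $(1-\gamma)/\eta\to\infty$ and guarantee it when $(1-\gamma)\log N/\eta\to0$. We close this logarithmic gap for the public goods game and, more generally, for the affine social dilemma on a doubly stochastic network of degree $d$. If $d\to\infty$ and $(1-\gamma)\log d/\eta\to\theta$, then the best equilibrium level of cooperation converges to an explicit function $A(\theta)$, except possibly at one critical value $\theta^*$. The limit depends neither on $N$ nor on the shape of the network. It falls from $1$ like $\sqrt\theta$ and jumps to zero at $\theta^*$. We construct exact equilibria that attain it.

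## 1 Introduction

In many multi-agent systems, each agent can pay a cost to benefit its neighbours. Selfish agents will do so only if shirking is punished later. When actions are observed with noise, however, innocent agents sometimes look guilty. An agent that serves many neighbours cannot react to every suspicious signal, or it would be punishing all the time.

The sharpest general results on this problem are due to Sugaya and Wolitzky (2021, 2026). Under random auditing, they show that equilibrium play is nearly myopic if $(1-\gamma)/\eta\to\infty$, and that a folk theorem holds if $(1-\gamma)\log N/\eta\to0$. As they point out, the two conditions match only up to a factor $\log N$. When every agent is always audited, this factor is the entire dependence on population size. The two theorems therefore do not tell us how patient a large group must be, or what it can achieve between the two regimes.

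We answer both questions, starting from an idea of Mondal, Aggarwal and Ukkusuri (2022). In their study of mean-field control, they observe that an affine reward and a doubly stochastic interaction matrix make the network disappear from the population's average reward: one exchanges the order of summation and uses the column sums. We apply this exchange to *incentives*. The average punishment that agents receive equals the average punishment that agents deliver, and the latter can be bounded one agent at a time.

### 1.1 Contributions

We determine the limit of the best equilibrium level of cooperation (Theorem 1). In particular, full cooperation is asymptotically attainable on $d$-regular networks if and only if $(1-\gamma)\log d/\eta\to0$. Hence no folk theorem that covers the public goods game can dispense with the logarithm.

We also show that cooperation vanishes under *every* information structure once $(1-\gamma)\log d/\eta$ exceeds an explicit constant (Theorem 2). For these games, this improves the known impossibility condition by a factor $\log d$.

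Finally, we construct perfect public equilibria that attain the limit (Theorem 3). The patience they require depends on $\log d$ rather than $\log N$, so the population may be arbitrarily large relative to the degree.

### 1.2 Related Works

**Large Repeated Games:** Green (1980), Sabourian (1990) and Pai, Roth and Ullman (2014) prove anti-folk theorems when one agent barely affects the signal. Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000) show that few noisy agents can be pivotal for one outcome. Sugaya and Wolitzky develop this principle using channel capacity. Our Lemma 2 is a version of it for truncated likelihood ratios of long deviations. Sugaya and Wolitzky treat general stage games, whereas we solve one family exactly.

**Rates and Networks:** Hörner and Takahashi (2016) study the $\sqrt{1-\gamma}$ convergence rate of equilibrium payoffs for a fixed number of players. Nava and Piccione (2014) and Benso (2025) sustain cooperation on networks where neighbours observe each other's actions without noise.

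**Mean-Field Approximation:** Mondal et al. (2022) consider a common objective, so they have no incentive constraints. We use their summation argument but not their approximation theorem. Cardaliaguet and Rainer (2020) show that punishments survive the mean-field limit under ergodic payoffs. For our games, Theorem 1 locates the horizon at which they begin to matter.

**Promised Values and Detection:** Our debt accounts adapt the promised-value method of Abreu, Pearce and Stacchetti (1990) and the credit lines of DeMarzo and Sannikov (2006). The function $\lambda$ below is a Cramér–Lundberg exponent. The time scale in Theorem 2 is the detection delay of Lorden (1971).

## 2 Repeated Dilemma with Non-Uniform Interaction

There are $N$ agents. At each time $t=0,1,\dots$, agent $i$ either works ($u_t^i=1$) or rests ($u_t^i=0$). It maximizes $(1-\gamma)\sum_t\gamma^t\mathbb E[r_t^i]$, where $\gamma\in(0,1)$.

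**Assumption 1.** *For some $b>1$ and some doubly stochastic matrix $W$ with zero diagonal,*
$$r_t^i=b\sum_jW(i,j)u_t^j-u_t^i .$$

Writing $(Wx)_i=\sum_jW(i,j)x^j$, the identity of Mondal et al. is
$$\frac1N\sum_i(Wx)_i=\frac1N\sum_jx^j. \tag{1}$$

The *beneficiaries* of $j$ are $\mathcal B_j=\{i:W(i,j)>0\}$. We use two notions of degree,
$$d_-=\frac{N}{\sum_{i,j}W(i,j)^2},\qquad d_+=\max_j|\mathcal B_j| .$$
Both equal $d$ on a $d$-regular network with equal weights.

**Assumption 2.** *In each period, each agent $i$ is audited with probability $\eta\in(0,1]$. If it is audited, its signal $y_t^i$ has law $P_{u_t^i}$. Otherwise the signal is blank. Here $P_0\ne P_1$ have full support on a finite set, and signals are independent given the actions.*

For real $m$, put $P_m=mP_1+(1-m)P_0$. Let $P_m^\eta$ be the corresponding law including the blank.

All signals are public, and a public uniform random variable is drawn at the start of each period. Apart from these, an agent observes only its own actions. Let $\mathcal F_t$ be the public information when period-$t$ actions are chosen.

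The *effort* of agent $i$ is $a^i=(1-\gamma)\sum_t\gamma^t\mathbb E[u_t^i]$. We define
$$C^*=\sup_{\text{Nash equilibria}}\frac1N\sum_ia^i,\qquad \kappa=\frac{1-\gamma}{\gamma\eta}.$$
By (1), the best equilibrium average payoff is $(b-1)C^*$. The number $\kappa$ is the interest rate per audit.

**Remark 1.** We may restrict attention to public strategies (cf. Fudenberg and Levine, 1994). The likelihood of a history factorizes over agents. Thus, given $\mathcal F_t$, actions are independent, and $p_t^j=\mathbb P(u_t^j=1\mid\mathcal F_t)$ depends only on the strategy of $j$. Replacing each strategy by $p^j$ preserves all efforts and payoffs, including those after a unilateral deviation.

**Remark 2.** The set of possible signals does not depend on the actions. Hence the continuation of a Nash equilibrium in public strategies is almost surely a Nash equilibrium.

## 3 The Limiting Cooperation Curve

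Let $m_0<0$ be the smallest $m$ for which $P_m$ is a probability distribution, and let $D(m)=\mathrm{KL}(P_m\Vert P_1)$. Define
$$\lambda(g)=\min_{m_0\le m<g}\frac{D(m)}{g-m}\quad(0\le g<1),\qquad\lambda(g)=0\quad(g\ge1).$$
For $a\in[0,1]$ and $\theta\in[0,\infty]$, define
$$J(a)=\int_a^{ba}\lambda(g)\,dg,\qquad \theta^*=\max_aJ(a),\qquad A(\theta)=\max\big(\{0\}\cup\{a:J(a)\ge\theta\}\big).$$

The intuition is as follows. Let $g$ be the discounted future effort that an agent owes. Bad signals can be punished by raising $g$, which requires no reaction from anyone else. If everyone else supplies effort $a$, this works until $g$ reaches $\min\{1,ba\}$. Beyond that point the agent cannot or will not repay, and its neighbours must step in. An honest agent travels from $a$ to that point with probability about $e^{-J(a)/\kappa}$. Each neighbour has $d$ beneficiaries, so this probability must be below $1/d$.

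**Lemma 1.**

*(a) For $g\in[0,1)$, the minimizer $m(g)\in(m_0,g)$ is unique. Both $m$ and $\lambda$ are smooth on $[0,1)$, and $\lambda$ decreases strictly to $0$.*

*(b) The score*
$$\zeta_g(y)=1-g+\frac1{\lambda(g)}\log\frac{P_{m(g)}(y)}{P_1(y)}$$
*increases with $P_0(y)/P_1(y)$ and satisfies*
$$\mathbb E_{P_1}\zeta_g=0,\qquad \mathbb E_{P_0}\zeta_g=1,\qquad \mathbb E_{P_1}e^{\lambda(g)(g-1+\zeta_g)}=1 .$$

*(c) $J$ increases strictly from $J(0)=0$ to its maximum at some $a^*\in(0,1)$, then decreases strictly to $J(1)=0$. Moreover $\theta^*\le D(0)\log b$. As $\theta\downarrow0$, we have $1-A(\theta)\sim\sqrt{\theta/\chi^2}$, where $\chi^2=\sum_y(P_0(y)-P_1(y))^2/P_1(y)$.*

Thus $A$ decreases continuously from $1$ to $a^*>0$ on $[0,\theta^*]$ and is zero afterwards.

## 4 The Curve as the Limit of Equilibrium Cooperation

We consider sequences of games in which $N,W,\gamma,\eta$ vary while $b,P_0,P_1$ are fixed. Assumptions 1 and 2 hold throughout. Our main result is the following.

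**Theorem 1.** *Suppose that $d_-\to\infty$ and that $\kappa\log d_-$ and $\kappa\log d_+$ both converge to $\theta\in[0,\infty]$. If $\theta\neq\theta^*$, then*
$$C^*\to A(\theta).$$

The theorem needs no symmetry, connectivity or expansion, and no upper bound on $N$.

**Corollary 1.** *On $d$-regular networks with equal weights and $d\to\infty$, we have $C^*\to1$ if and only if $\kappa\log d\to0$.*

One might hope to avoid the collapse by hiding signals from the agents. In a *general information structure*, a mediator sees the signals and exchanges arbitrary private messages with the agents. Actions affect what others learn only through the signals. This includes private monitoring and cheap talk.

**Theorem 2.** *Suppose that $d_-\to\infty$ and $\liminf\kappa\log d_->D(0)\log b$. Then average effort tends to zero along every sequence of Nash equilibria, under arbitrary general information structures.*

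**Example 1.** In the public goods game, agent $i$ earns $\frac bN\sum_ju^j-u^i$. After rescaling, this is our game on the complete graph, with benefit $b(N-1)/(N-b)\to b$. All our proofs remain valid for a convergent benefit, so Theorem 1 applies with $d=N-1$.

Take $b=2$, and let an audit report the wrong action with probability $0.1$. Then $1-A(\theta)\sim\frac38\sqrt\theta$ for small $\theta$. Numerically, cooperation drops from about $0.33$ to zero at $\theta^*\approx1.20$. By Theorem 2, no information structure can postpone the collapse beyond $D(0)\log2\approx1.22$.

### 4.1 Proof Outline

*Step 0:* Consider deviations whose relative entropy is slightly below $\log d$. The truncated likelihood ratios of different deviators are uncorrelated, so each agent can respond to few of them. Summing over the columns of $W$ shows that such deviations almost never cost the deviator any benefit.

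*Step 1:* With entropy $J(a)/\kappa$, an agent can limit its effort to about $a$ and postpone the rest until it can no longer be collected. Together with Step 0, this gives the upper bound.

*Step 2:* For the lower bound, we give each agent a debt account. The accounts are independent, and each approaches its ceiling with probability much smaller than $1/d$.

*Step 3:* Exact equilibrium requires incentives even at rare histories where many accounts are near the ceiling. At those histories we excuse the affected agents from work. Delaying rewards and punishments prevents the excuses from spreading.

## 5 Attaining the Curve via Debt Accounts

Fix a target effort $a$. The construction uses a debt ceiling $\bar g$, a punishment value $\beta$, an incentive margin $\omega>1$, and small constants $h,\varepsilon>0$. These are chosen in Appendix C.1. The delay is $H=\lceil h/(1-\gamma)\rceil$, and debts lie in $I=[a-\varepsilon,\bar g+2\varepsilon]$.

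We define three continuous functions on $I$, each interpolated linearly where it is not specified:

- the credit $c$ is $1$ below $a$ and $0$ above $a+\varepsilon$;
- the fault $f$ is $0$ below $\bar g$ and $1$ above $\bar g+\varepsilon$;
- the weight $w$ is $\omega$ on $[a,\bar g+\varepsilon]$ and $0$ at both ends of $I$.

Put $\mu(g)=g-1+c(g)+(1-\beta)f(g)$. An input $z$ updates a debt $g$ to
$$U(g,z)=\begin{cases}g&\text{if $z$ is blank},\\ g+\kappa\,[\mu(g)+w(g)\zeta_g(z)]&\text{otherwise.}\end{cases}$$

Next, let $B(j,k)=\mathbf 1\{k\in\mathcal B_j\}$ and $G=\sum_{n\ge0}2^{-n}W^nB$. Since $W$ is stochastic, we have entrywise
$$B\le G\le2,\qquad WG\le2G,\qquad \sum_kG(i,k)\le2d_+. \tag{2}$$
The *load* around agent $i$ is
$$\Phi_t^i=\sum_{k\ne i}G(i,k)\,\varphi(g_t^k),$$
where $\varphi$ is an increasing exponential weight, also defined in Appendix C.1. The load excludes $i$'s own debt, so an agent cannot raise it by shirking.

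> **Algorithm 1: Debt Account Strategies**
>
> **Initialization:** $g_s^i=a+\varepsilon$ for all $i$ and all $s\le0$.
>
> **For** each period $t$ and each agent $i$:
>
> 1. Set $e_t^i=1$ if $g_t^i\ge a$, $\Phi_t^i\le1$, and $g_s^k\le\bar g$ for all $k\in\mathcal B_i$ and $s\in[t-H,t]$. Otherwise set $e_t^i=0$.
> 2. A public lottery tells $i$ to work with probability
> $$\pi_t^i=e_t^i\,\big(1-f(g_t^i)\big)\big(1-c(g_{t-H}^i)\big)\prod_{k\in\mathcal B_i}\big(1-f(g_{t-2H}^k)\big),$$
> and otherwise to rest. The agent obeys.
> 3. If $i$ was told to work, set $z_t^i=y_t^i$. Otherwise draw $z_t^i\sim P_1^\eta$ independently, using the next public random variable.
> 4. Set $g_{t+1}^i=U(g_t^i,z_t^i)$.

Because of line 3, the inputs are i.i.d. with law $P_1^\eta$ after every history, as long as the agents obey. The debts are then independent Markov chains, whoever is working.

**Theorem 3.** *Suppose that $\kappa\to0$ and $\limsup\kappa\log d_+<J(a)$. For every $\epsilon>0$, the constants can be chosen so that, for all sufficiently small $\kappa$, Algorithm 1 is a perfect public equilibrium in which every agent has effort at least $a-\epsilon$.*

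Theorem 3 also covers bounded degrees, where it gives nearly full cooperation uniformly in $N$.

## 6 Conclusion

For affine dilemmas on doubly stochastic networks, we have shown that the single number $\kappa\log d$ determines how much cooperation selfish agents can sustain. The logarithm in the many-player folk theorem is necessary, and cooperation ends in a discontinuous collapse. We have not determined the limit at $\theta=\theta^*$ itself. The exact curves for general information structures and for general stage games also remain open.

## Appendix A: Proof of Theorem 1 and Corollary 1

### A.1 Bounds on Influence and Effort

The following two lemmas are proved in Appendices E and F.

**Lemma 2.** *Let $(\mathcal H_t)$ be a filtration such that the signals $y_t^i$ are $\mathcal H_{t+1}$-measurable and, given $\mathcal H_t$, independent with laws $P^\eta_{p_t^i}$, where $p_t^i\in[0,1]$. Let $q_t^i\in(m_0,1]$ be adapted. Let $\mathbb P^i$ have density $L_T^i$ with respect to $\mathbb P$, where*
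$$L_t^i=\prod_{s<t}P^\eta_{q_s^i}(y_s^i)\big/P^\eta_{p_s^i}(y_s^i).$$
*Suppose that $d_-\to\infty$, that $\eta T=O(\log d_-)$, and that for a fixed $\delta>0$ and every $i$,*
$$\eta\sum_{t<T}\mathrm{KL}(P_{q_t^i}\Vert P_{p_t^i})\le(1-\delta)\log d_-\quad\text{almost surely.}$$
*Then, uniformly over such processes and over random variables $X^j\in[0,1]$,*
$$\frac1N\sum_{i,j}W(i,j)\,\big|\mathbb E^iX^j-\mathbb EX^j\big|\to0 .$$

**Lemma 3.** *Suppose that $d_-\to\infty$ and $\kappa\log d_-\to\theta\in(0,\infty)$. Then, for every $x>A(\theta)$,*
$$\mathcal E(x):=\sup_{\text{Nash equilibria}}\frac1N\sum_i(a^i-x)_+\to0 .$$

### A.2 Proof of the Theorem

Since $C^*\le x+\mathcal E(x)$, Lemma 3 gives $\limsup C^*\le A(\theta)$ for every $\theta\in(0,\infty)$. The same bound is trivial for $\theta=0$ and follows from Theorem 2 for $\theta=\infty$. This settles the case $\theta>\theta^*$.

If $\theta<\theta^*$, then $\kappa\to0$. By Lemma 1(c), every $a\in(a^*,A(\theta))$ satisfies $J(a)>\theta$. Theorem 3 then gives $\liminf C^*\ge A(\theta)$. ∎

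For Corollary 1, sufficiency is the case $\theta=0$. For necessity, suppose that $\kappa\log d\to\theta\in(0,\infty]$ along a subsequence. Along it, $\limsup C^*\le A(\theta)<1$. ∎

## Appendix B: Proof of Theorem 2

Let $T=\lfloor(1-\delta)\log d_-/(\eta D(0))\rfloor$, which tends to infinity. For small $\delta>0$ there is $x>\log b$ such that eventually $\eta\kappa T\ge x$. Hence $\gamma^{-T}=(1+\eta\kappa)^T\ge(1+x/T)^T$, and so $\limsup b\gamma^T<1$.

Fix an equilibrium and put
$$F(s)=\frac{1-\gamma}N\sum_i\sum_{t\ge s}\gamma^t\,\mathbb E[u_t^i]\le\gamma^s .$$
Fix an integer $k\ge0$ and let $s=kT$. Consider the deviation in which agent $i$ rests from time $s$ onwards, but otherwise behaves as if it had taken its intended actions.

Let $\mathcal H_t$ contain all messages, intended actions and signals up to the choice of period-$t$ actions. Take $p_t^i=u_t^i$. Set $q_t^i=p_t^i$ for $t<s$ and $q_t^i=0$ for $s\le t<s+T$. Before time $s+T$, the deviation induces the law $\mathbb P^i$ of Lemma 2. Its entropy sum is at most $\eta TD(0)$, so that lemma applies with horizon $s+T$.

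Put $X^j=(1-\gamma)\sum_{t<s+T}\gamma^tu_t^j$. The deviation earns at least
$$b\sum_jW(i,j)\,\mathbb E^iX^j-(1-\gamma)\sum_{t<s}\gamma^t\,\mathbb E[u_t^i].$$
Averaging the equilibrium inequalities over $i$, and using Lemma 2 and (1), we obtain
$$(b-1)F(0)\ge b\,[F(0)-F(s+T)]-[F(0)-F(s)]-o(1).$$
That is, $F(kT)\le bF((k+1)T)+o(1)$. For each fixed $n$, it follows that $F(0)\le(b\gamma^T)^n+o(1)$. Taking the limit superior and then letting $n\to\infty$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

### C.1 Choice of Constants

Fix $\theta$ such that eventually $\kappa\log d_+\le\theta<J(a)$. We choose the constants in the following order. None depends on $N,W,\gamma$ or $\eta$.

**(i)** Take $a'<a$ arbitrarily close to $a$. Then take $\beta<ba'$ and $a<\bar g<g^+<\min\{1,\beta\}$ such that $\int_a^{\bar g}\lambda>\theta$. Put $v=(a-a')/4$.

**(ii)** Let $\bar\mu(g)=g-1$ for $g\le\bar g$, and let $\bar\mu(g)=g^+-\min\{1,\beta\}<0$ for $g>\bar g$. Choose a continuous $\psi$ on $[a/2,g^+]$ such that $0<\psi<\lambda$ and $\int_a^{\bar g}\psi>\theta$, with $\psi$ sufficiently small on $[\bar g,g^+]$. Then there are $\omega>1$ and $\rho>0$ such that
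$$\mathbb E_{P_1}\exp\big(\psi(g)[\bar\mu(g)+w\zeta_g]\big)\le1-2\rho\qquad\text{for all }g\in[a/2,g^+],\ w\in[0,\omega]. \tag{3}$$

To see this, first take $w=1$. For $g\le\bar g$, the map $s\mapsto\mathbb E_{P_1}e^{s(g-1+\zeta_g)}$ is strictly convex and equals $1$ at $0$ and at $\lambda(g)$. It is therefore below $1$ at $\psi(g)$. For $g>\bar g$, the bracket is bounded and has a fixed negative mean, so a small $\psi$ suffices. Compactness gives a uniform margin, which persists for $w$ slightly above $1$. Finally, the left side of (3) is nondecreasing in $w\ge0$, because it is convex in $w$ and $\mathbb E_{P_1}\zeta_g=0$.

**(iii)** Take $h>0$ arbitrarily small, with
$$e^{-h}\omega>1,\qquad ba'e^{-2h}-1>e^{-h}(\beta-1). \tag{4}$$

**(iv)** Take $\varepsilon\in(0,v)$ so small that $I\subset[a/2,g^+]$ and
$$\int_{a+2\varepsilon}^{\bar g-\varepsilon}\psi>\theta,\qquad 3\varepsilon\max\psi<\rho h,\qquad 2\varepsilon<vh. \tag{5}$$

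Finally, set
$$\varphi(g)=\exp\Big(\frac1\kappa\int_{\bar g-\varepsilon}^g\psi\Big).$$
Below, $o(1)$ refers to $\kappa\to0$ and is uniform over games, agents, times and histories. Note that $\gamma^H\to e^{-h}$ and $h/\kappa\le\eta H=O(1/\kappa)$.

### C.2 Properties of the Debt Accounts

The next two lemmas are proved in Appendices G and H.

**Lemma 4.** *For small $\kappa$, each map $U(\cdot,z)$ is increasing and sends $I$ into $I$. Moreover, there is $\nu=o(1)$ such that a debt driven by i.i.d. inputs of law $P_1^\eta$ satisfies the following from every $g_0\in I$.*

*(a) For all $n$, $\mathbb E\varphi(g_n)\le\varphi(g_0)+\nu/d_+$. For $n\ge H$, $\mathbb E\varphi(g_n)\le\nu\min\{\varphi(g_0),1\}+\nu/d_+$.*

*(b) For all $n$, $\mathbb P(\max_{n\le s\le n+H}g_s>\bar g)\le\nu\,(\mathbb E\varphi(g_n)+\nu/d_+)$.*

*(c) For $n\ge H$, $\mathbb P(g_n<a+a'\varepsilon)=o(1)$.*

Now fix an agent $i$. Let $O_n$ be the product defining $\pi_n^i$ with the factor $1-c(g^i_{n-H})$ omitted. For $W(i,j)>0$, let $M_n^j$ be the product defining $\pi_n^j$ with the factor $1-f(g^i_{n-2H})$ omitted.

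**Lemma 5.** *Suppose that $e_t^i=1$ and that all agents obey from time $t$ onwards. For $s\ge t$, let $\mathbb E_s$ condition on $\mathcal F_t$ and on $i$'s inputs before time $s$. Then*
$$\mathbb E_s[O_{s+H}]\ge1-o(1),\qquad\sum_jW(i,j)\,\mathbb E_s[M^j_{s+2H}]\ge a'-o(1).$$

### C.3 Proof of the Theorem

By the one-shot deviation principle, it suffices to check a single disobedience at an arbitrary public history. An agent told to rest has its signal ignored, so it strictly prefers to rest.

Suppose that $i$ is told to work at time $t$. Then $e_t^i=1$ and $f(g_t^i)<1$, so $w(g_t^i)=\omega$. Shirking saves one unit of reward. We show that it loses more than one unit later.

*Coupling.* Shirking changes only the law of $z_t^i$, from $P_1^\eta$ to $P_0^\eta$. The ratio $P_0/P_1$ is stochastically larger under $P_0$ than under $P_1$. By Lemma 1(b) and Lemma 4, we can couple $i$'s obedient debt $g_s$ with its debt $\tilde g_s$ after shirking so that $\tilde g_s\ge g_s$ for all $s$, with all other inputs identical. Put
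$$\Delta c_s=c(g_s)-c(\tilde g_s)\ge0,\qquad\Delta f_s=f(\tilde g_s)-f(g_s)\ge0,$$
$$S_c=\sum_{s>t}\gamma^{s-t}\,\mathbb E\Delta c_s,\qquad S_f=\sum_{s>t}\gamma^{s-t}\,\mathbb E\Delta f_s .$$

*Accounting.* Under obedience, the debt has drift $\eta\kappa\mu(g)=\frac{1-\gamma}\gamma\mu(g)$. Therefore
$$g_s=(1-\gamma)\big[1-c(g_s)+(\beta-1)f(g_s)\big]+\gamma\,\mathbb E[g_{s+1}\mid g_s].$$
We iterate this from time $t+1$ for both paths and subtract. Since $\mathbb E[\tilde g_{t+1}-g_{t+1}]=\eta\kappa\omega$, we get
$$S_c+(\beta-1)S_f=\omega. \tag{6}$$

*Effect on work.* Mark quantities after shirking with a tilde. For $j\ne i$, every factor of $\pi_n^j$ is nonincreasing in $i$'s debt path. Hence, whenever $W(i,j)>0$,
$$\pi_n^j-\tilde\pi_n^j\ge M_n^j\,\Delta f_{n-2H}.$$
Every factor of $\pi_n^i$ other than $1-f(g_n)$ is nondecreasing in that path, and all factors lie in $[0,1]$. Hence
$$\tilde\pi_n^i-\pi_n^i\ge O_n\,\Delta c_{n-H}-\Delta f_n .$$
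In both inequalities, $M_n^j$ and $O_n$ are evaluated on the obedient path.

Additionally conditioning on the coupled input $\tilde z_t^i$ does not affect Lemma 5 for $s>t$, and it makes $\Delta c_s$ and $\Delta f_s$ measurable. The discounted future loss from shirking therefore satisfies
$$\sum_{n>t}\gamma^{n-t}\,\mathbb E\Big[b\sum_jW(i,j)(\pi_n^j-\tilde\pi_n^j)+\tilde\pi_n^i-\pi_n^i\Big]\ge\big(e^{-h}-o(1)\big)S_c+\big(ba'e^{-2h}-1-o(1)\big)S_f .$$
By (4), the second coefficient is eventually at least $\beta-1$ times the first. By (6) and (4), the loss is then at least $(e^{-h}-o(1))\,\omega>1$. Thus Algorithm 1 is a perfect public equilibrium.

*Effort.* By (2) and (5), $\Phi_0^i\le2d_+\varphi(a+\varepsilon)=o(1)$, so $e_0^i=1$ for every $i$. Lemma 5 and Lemma 4(c) give $\mathbb E\pi_n^i\ge a'-o(1)$ for all $n\ge2H$. Hence $a^i\ge e^{-2h}a'-o(1)$. Choosing $a'$ close to $a$ and $h$ small completes the proof. ∎

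## Appendix D: Proof of Lemma 1

(a) The function $D$ is bounded, smooth, strictly convex and decreasing on $(m_0,1]$, with
$$D'(m)=\sum_y(P_1(y)-P_0(y))\log\frac{P_m(y)}{P_1(y)}.$$
In particular, $D(1)=D'(1)=0$, $D''(1)=\chi^2$, and $D'(m)\to-\infty$ as $m\downarrow m_0$.

The tangent to $D$ at $m<1$ meets the axis at $\Gamma(m)=m-D(m)/D'(m)\in(m,1)$. Since $\Gamma'=DD''/(D')^2>0$, the map $\Gamma$ is a diffeomorphism of $(m_0,1)$. Because $D$ lies strictly above each tangent away from the point of contact,
$$m(g)=\Gamma^{-1}(g),\qquad\lambda(g)=-D'(m(g)).$$
This proves (a).

(b) Write $m=m(g)$. Monotonicity holds because $m<1$. We have
$$\mathbb E_{P_0}\zeta_g-\mathbb E_{P_1}\zeta_g=-D'(m)/\lambda(g)=1,\qquad \mathbb E_{P_m}\zeta_g=1-g+D(m)/\lambda(g)=1-m.$$
These two equations give the stated means. Finally, $e^{\lambda(g)(g-1+\zeta_g)}=P_m/P_1$, which has mean one under $P_1$.

(c) From (a), $\lambda'(g)=-\lambda(g)/(g-m(g))$, and so
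$$(g\lambda(g))'=-\frac{m(g)\lambda(g)}{g-m(g)}.$$
Thus $g\lambda(g)$ increases strictly up to $g^\circ=\Gamma(0)$, where it equals $D(0)$, and decreases strictly on $[g^\circ,1]$. This gives $J\le D(0)\log b$.

Moreover, $aJ'(a)=ba\lambda(ba)-a\lambda(a)$ is positive on $(0,g^\circ/b]$, strictly decreasing on $[g^\circ/b,g^\circ]$, and negative on $[g^\circ,1)$. It therefore changes sign exactly once.

As $g\uparrow1$, we have $1-m(g)\sim2(1-g)$ and $\lambda(g)\sim2\chi^2(1-g)$. Hence $J(a)\sim\chi^2(1-a)^2$ as $a\uparrow1$, which gives the expansion of $A$. ∎

## Appendix E: Proof of Lemma 2

Let $K=d_-^{1-\delta/2}$. Let $\hat L^i$ be the value at time $T$ of $L^i$ stopped when it first exceeds $K$. The one-step ratios are bounded by a constant $C$, so $\hat L^i\le CK$.

Under $\mathbb P^i$, the process $\log L_t^i$ minus its accumulated conditional entropy is a martingale with variance $O(\eta T)=O(\log d_-)$. Kolmogorov's inequality gives
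$$\mathbb P^i\Big(\max_{t\le T}L_t^i>K\Big)=O(1/\log d_-).$$
The probability densities $L_T^i$ and $\hat L^i$ agree outside this event. Therefore
$$\mathbb E^iX^j-\mathbb EX^j=\mathbb E[(\hat L^i-1)X^j]+O(1/\log d_-).$$

Given $\mathcal H_t$, the one-step factors of distinct agents are independent with mean one. Thus $\mathbb E[\hat L^i\hat L^k]=1$ for $i\ne k$. The variables $\hat L^i-1$ are therefore orthogonal, with second moments at most $CK$. For each column $j$, Bessel's inequality yields
$$\sum_i\big(\mathbb E[(\hat L^i-1)X^j]\big)^2\le CK.$$
Summing over the columns and applying the Cauchy–Schwarz inequality, we obtain
$$\frac1N\sum_j\sum_iW(i,j)\,\big|\mathbb E[(\hat L^i-1)X^j]\big|\le\sqrt{CK/d_-}\to0 .\qquad∎$$

## Appendix F: Proof of Lemma 3

The hypotheses imply $\kappa\to0$ and $\gamma\to1$. Let $\alpha=\inf\{x\ge0:\mathcal E(x)\to0\}\le1$. It suffices to show that $\alpha=0$ or $J(\alpha)\ge\theta$. Suppose instead that $\alpha>0$ and $J(\alpha)<\theta$.

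Choose $0<g_0<\alpha<x$ with $\int_{g_0}^{bx}\lambda<\theta$. Choose $\varepsilon>0$ with $g_0+2\varepsilon<\alpha$, and put $\hat g=\min\{1,bx\}-\varepsilon>g_0$. We will prove that $\mathcal E(g_0+2\varepsilon)\to0$, which contradicts the definition of $\alpha$.

Fix an equilibrium in public strategies $p$, and define
$$Z^j=(1-\gamma)\sum_t\gamma^tp_t^j,\qquad a_t^j=(1-\gamma)\sum_{s\ge t}\gamma^{s-t}\,\mathbb E[p_s^j\mid\mathcal F_t].$$
Resting forever earns at least zero, so the continuation payoff satisfies
$$V_t^i=b(Wa_t)_i-a_t^i\ge0. \tag{7}$$

*Virtual deviations.* The continuation payoff from working with probability $q$ at time $t$ only is affine in $q$. It equals $V_t^i$ at $q=p_t^i$ and is at most $V_t^i$ at $q=0$. If $p_t^i>0$, it is therefore at most $V_t^i$ for all $q\in(m_0,p_t^i]$. This includes negative $q$, which we read as an action with cost $q$ and signal law $P_q^\eta$.

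For each agent $i$, we construct such a deviation recursively, starting from $g_0$. Set
$$q_t=\begin{cases}0&\text{if }p_t^i=0,\\ \min\{p_t^i,m(g_t)\}&\text{if }p_t^i>0,\end{cases}\qquad g_{t+1}=g_t+\eta\kappa(g_t-q_t).$$
We stop at the first time $\tau$ with $g_\tau\ge\hat g$, and set $q_t=p_t^i$ for $t\ge\tau$.

*Entropy of the deviation.* Before $\tau$, the difference $g_t-q_t$ is bounded above. It is also at least $\min\{g_t,g_t-m(g_t)\}$, which is bounded away from zero on $[g_0,\hat g]$. Hence $\tau\le T$ for a deterministic $T=O(1/(\eta\kappa))$, and $\eta T=O(\log d_-)$.

By convexity in $p$, we have $\mathrm{KL}(P_m\Vert P_p)\le D(m)$ whenever $m\le p\le1$. At each time $t<\tau$, either $q_t=p_t^i$ or $q_t=m(g_t)<p_t^i$. In both cases $\mathrm{KL}(P_{q_t}\Vert P_{p_t^i})\le\lambda(g_t)(g_t-q_t)$. Consequently,
$$\eta\sum_t\mathrm{KL}(P_{q_t}\Vert P_{p_t^i})\le\frac1\kappa\sum_{t<\tau}\lambda(g_t)(g_{t+1}-g_t)\le\frac1\kappa\Big(\int_{g_0}^{\hat g}\lambda+o(1)\Big).$$
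This is eventually below $(1-\delta)\log d_-$ for some fixed $\delta>0$. Thus Lemma 2 applies to the resulting laws $\mathbb P^i$, with $\mathcal H_t=\mathcal F_t$.

*Payoff of the deviation.* No step of the deviation is profitable. By optional stopping,
$$\mathbb EV_0^i\ge\mathbb E^i\Big[(1-\gamma)\sum_{t<\tau}\gamma^t\big(b(Wp_t)_i-q_t\big)+\gamma^\tau V_\tau^i\Big].$$
The recursion reads $\gamma g_{t+1}=g_t-(1-\gamma)q_t$, so $(1-\gamma)\sum_{t<\tau}\gamma^tq_t=g_0-\gamma^\tau g_\tau$. Also, $\mathbb P^i$ and $\mathbb P$ have the same conditional law given $\mathcal F_\tau$. The benefit terms on the right therefore add up to $b\,\mathbb E^i(WZ)_i$. Rearranging, we get
$$a^i\le g_0+\mathbb E^i(a_\tau^i-\hat g)_++b\sum_jW(i,j)\,\big|\mathbb E^iZ^j-\mathbb EZ^j\big|. \tag{8}$$

*Effort still owed at time $\tau$.* Let $\ell=\lfloor\varepsilon/(1-\gamma)\rfloor$ and $n=\lceil T/\ell\rceil=O(1)$. Let $\tau'$ be the first multiple of $\ell$ with $\tau'\ge\tau$, and put
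$$Y^j=\sum_{k=0}^n(a^j_{k\ell}-x)_+ .$$
Using (7) at time $\tau'$, we have
$$a_\tau^i\le\varepsilon+\mathbb E[a^i_{\tau'}\mid\mathcal F_\tau]\le\varepsilon+bx+b\,\mathbb E[(WY)_i\mid\mathcal F_\tau].$$
Since also $a_\tau^i\le1$, it follows that $\mathbb E^i(a_\tau^i-\hat g)_+\le2\varepsilon+b\,\mathbb E^i(WY)_i$.

We substitute this into (8) and average over $i$. Applying Lemma 2 to $Z^j$ and to $Y^j/(n+1)$, and then using (1), we obtain
$$\frac1N\sum_i(a^i-g_0-2\varepsilon)_+\le\frac bN\sum_j\mathbb EY^j+o(1)\le b(n+1)\,\mathcal E(x)+o(1).$$
The last inequality uses Remark 2. The bound is uniform over equilibria, and $\mathcal E(x)\to0$ because $x>\alpha$. Hence $\mathcal E(g_0+2\varepsilon)\to0$, as required. ∎

## Appendix G: Proof of Lemma 4

The function $\mu(g)+w(g)\zeta_g(z)$ is Lipschitz in $g$, with a constant independent of $\kappa$. Hence $U(\cdot,z)$ is increasing for small $\kappa$. At both ends of $I$, the weight $w$ vanishes and $\mu$ points inward. Thus $I$ is invariant.

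(a) For a non-blank input, uniform continuity of $\psi$ gives
$$\frac{\varphi(U(g,z))}{\varphi(g)}=\exp\big(\psi(g)[\mu(g)+w(g)\zeta_g(z)]+o(1)\big).$$
If $g\ge a+\varepsilon$, then $\mu(g)\le\bar\mu(g)$, so (3) applies. If $g<a+\varepsilon$, then $\varphi(U(g,z))\le\varphi_*:=\varphi(a+2\varepsilon)$. For small $\kappa$, we therefore have
$$\mathbb E[\varphi(g_{n+1})\mid g_n]\le(1-\rho\eta)\varphi(g_n)+\eta\varphi_*. \tag{9}$$
Iterating gives $\mathbb E\varphi(g_n)\le(1-\rho\eta)^n\varphi(g_0)+\varphi_*/\rho$.

Let $\nu=e^{-\delta/\kappa}$ for a sufficiently small constant $\delta>0$. By (5) and $d_+\le e^{\theta/\kappa}$, we eventually have
$$(1/\rho+\eta H)\,\varphi_*\le\nu/d_+,\qquad(1-\rho\eta)^H\max_I\varphi\le\nu,\qquad\varphi(\bar g)\ge1/\nu .$$
The first two bounds, together with $\max_I\varphi\ge1$, prove (a).

(b) By (9), the process $\varphi(g_s)+(n+H-s)\eta\varphi_*$ is a nonnegative supermartingale for $s\in[n,n+H]$. Its maximal inequality at level $1/\nu$ proves (b).

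(c) By the Markov property, it suffices to take $n=H$. Write
$$g_n=g_0+\eta\kappa\sum_{s<n}\mu(g_s)+R_n,$$
where $R$ is a martingale with $\mathbb ER_H^2=O(\eta\kappa^2H)=O(\kappa)$. Below the level $x=a+(a'+2v)\varepsilon$, we have $\mu\ge a-\varepsilon-(a'+2v)\ge v$.

Suppose that $g_H<a+a'\varepsilon$. If the chain never reached $x$, its total drift was at least $vh$ and its displacement was at most $2\varepsilon$. Then $R_H\le-(vh-2\varepsilon)$. Otherwise, let $s<H$ be the last time with $g_s\ge x$. Then $R_H-R_s\le-2v\varepsilon+O(\kappa)$. By Kolmogorov's inequality, both events have probability $O(\kappa)$. ∎

## Appendix H: Proof of Lemma 5

Under $\mathbb E_s$, the debt of $i$ restarts at time $s$, and every other debt restarts at time $t$. Since $e_t^i=1$, we have $\Phi_t^i\le1$. Lemma 4 and (2) give three facts.

**(F1)** For any agent $k$ and any $n\ge s+H$, the following holds with probability $1-o(1)$: we have $g_n^k\ge a+a'\varepsilon$, and $g^k\le\bar g$ throughout $[n,n+H]$.

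**(F2)** For $n\ge s+H$, we have $\mathbb E_s\Phi_n^i\le3\nu$ and
$$\sum_jW(i,j)\,\mathbb E_s\Phi_n^j\le2\,\mathbb E_s\Phi_n^i+2\,\mathbb E_s\varphi(g_n^i)\le10\nu .$$

**(F3)** For $n\ge t$,
$$\sum_{k\ne i}G(i,k)\,\mathbb P_s\big(g^k\text{ exceeds }\bar g\text{ during }[n,n+H]\big)\le5\nu .$$
Since $B\le G$, this bounds the probability that some member of $\mathcal B_i$ exceeds $\bar g$ in that window. Since $WB\le2G$, the corresponding probability for $\mathcal B_j\setminus\{i\}$ has $W(i,\cdot)$-average at most $10\nu$.

For the first claim, note that $O_{s+H}=1$ whenever the following hold:

- $g^i_{s+H}\in[a,\bar g]$;
- $\Phi^i_{s+H}\le1$;
- no member of $\mathcal B_i$ exceeds $\bar g$ at time $s-H$ or during $[s,s+H]$.

If $s-H\le t$, the condition at time $s-H$ follows from $e_t^i=1$. All remaining conditions hold with probability $1-o(1)$, by (F1)–(F3) and Markov's inequality.

For the second claim, note that $M^j_{s+2H}\ge a'$ whenever the following hold:

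- $g^j_{s+H}\ge a+a'\varepsilon$ and $g^j_{s+2H}\in[a,\bar g]$;
- $\Phi^j_{s+2H}\le1$;
- $g^i\le\bar g$ throughout $[s+H,s+2H]$;
- no member of $\mathcal B_j\setminus\{i\}$ exceeds $\bar g$ at time $s$ or during $[s+H,s+2H]$.

By (F1)–(F3), the probability that one of these fails has $W(i,\cdot)$-average $o(1)$. This proves the second claim. ∎
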